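\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\hg}{\hat\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An exact-arithmetic symmetric eigensolver with $O(\log p)$ supersteps and the communication cost of fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a large parallel machine, the speed of a dense eigensolver depends on how many words it moves and how often it synchronizes.
For a symmetric $n\times n$ matrix and $p\le n$ processors, Solomonik, Ballard, Demmel, and Hoefler compute the eigenvalues with $O(n^3/p)$ operations and $O(n^2/p^\delta)$ words per processor, in $O(p^\delta\log^2p)$ supersteps, for $\delta\in[1/2,2/3]$.
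We give a deterministic algorithm, in exact arithmetic with square roots, that needs $O(n^\theta/p)$ operations, $O(n^2/p^{2/\theta})$ words of communication and memory, and $O(\log p)$ supersteps.
Here $\theta\le3$ is any constant above the matrix multiplication exponent $\omega$, and accuracy $\eps$ adds only $O(n^2\log(1/\eps)/p)$ local operations.
As $\omega\le9/4$, the exponent $2/3$ rises to any value below $8/9$.
With $O(n^2/p)$ memory and more supersteps, any value below $7/8$ is attained.
Conversely, when memory is unrestricted, exact tridiagonalization needs as much communication as matrix multiplication, and algorithms whose messages have bounded degree need $\Omega(\log p)$ supersteps at this bandwidth.
The deterministic algorithm is not numerically stable.
A second, randomized algorithm attains the exponent $2/\theta$ with $O(\log(n/\eps))$-bit words, up to factors polynomial in $\log(n/\eps)$.
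\end{abstract}

\section{Introduction}
\label{sec:intro}

A real symmetric matrix $A$ can be written as $U\Lambda U^T$ with $U$ orthogonal and $\Lambda$ diagonal.
Direct methods find $\Lambda$ by first passing to a tridiagonal matrix with the same spectrum.
On a distributed machine, this reduction accounts for nearly all of the communication.
We study it in the Bulk Synchronous Parallel (BSP) model~\cite{Val}, counting the operations $F$, communicated words $W$, and memory $M$ of each processor, and the number of supersteps $S$.

Eigensolvers on two-dimensional processor grids attain $W=O(n^2/\sqrt p)$, up to logarithmic factors~\cite{BDD,BDK}.
Solomonik, Ballard, Demmel, and Hoefler~\cite[Theorem~IV.4]{SBDH} combined data replication with successive band reduction to obtain $F=O(n^3/p)$ and
{\small
\begin{equation}
W=O\Big(\frac{n^2}{p^\delta}\Big),\quad S=O(p^\delta\log^2p),\quad M=O\Big(\frac{n^2}{p^{2(1-\delta)}}\Big)
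\label{eq:old}
\end{equation}}%
for $\delta\in[1/2,2/3]$.
We know of no published improvement of these bounds.
The same tradeoff is known for QR factorization~\cite{BDGJK}.

We show that, in exact arithmetic, all the communication of an eigensolver can be confined to $O(\log p)$ matrix products and redistributions.
The remaining work is small enough for a single processor.
We can therefore use any parallel multiplication algorithm, including the Strassen-like ones~\cite{MT,CAPS}, which are not subject to the lower bounds for classical algorithms~\cite{BDHS}.
For $n\ge p$, fixed accuracy, and any $\theta\in(\omega,3]$, our main result (Theorem~\ref{thm:main}) gives $F=O(n^\theta/p)$ and a range of costs between the endpoints
{\small
\begin{align*}
W&=O(n^2/p^{2/\theta}),& S&=O(\log p),& M&=O(n^2/p^{2/\theta}),\\
W&=O(n^2/p^{2-\theta/2}),& S&=O(p^{\theta/2-1}),& M&=O(n^2/p).
\end{align*}}%
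For $\theta<8/3$, the second endpoint has polynomially smaller $F$, $W$, and $S$ than every case of~\eqref{eq:old}, and it uses only the memory needed to hold the input, up to a constant.
By the recent bound $\omega\le9/4$~\cite{OAI,ABZ}, any $\theta\in(9/4,3]$ is allowed.
Our bounds on $F$, $W$, $S$, and $M$ also cover the back-transformation, which was left open in~\cite{SBDH}.

Sequential eigensolvers are known to run in nearly matrix multiplication time~\cite{BGKS,Shah,Sob}.
The closest parallel results use scalar Krylov sequences, with a number of products that grows with $\log n$~\cite{KP,BP}.
In particular, Le Gall~\cite{LG} computes determinants over finite fields on $p=n$ processors.
In our notation, his bounds are $W=O(n^2\log n/p^{2/\theta})$ with randomization and $W=O(n^2/p^{1/\theta})$ without it.
We use a block Krylov sequence of length $2p$, so the number of supersteps depends on neither $n$ nor the accuracy.

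Two lower bounds complement the algorithm.
With unrestricted memory, the optimal bandwidth costs of exact tridiagonalization and of matrix multiplication agree up to a factor $O(\log p)$ and the cost of redistribution (Theorem~\ref{thm:lbW}).
Among algorithms whose messages are polynomials of bounded degree, as ours are, $\Theta(\log p)$ supersteps are optimal at this bandwidth (Theorem~\ref{thm:lbS}).

The results are asymptotic, and the constants for $\theta$ near $\omega$ are impractical.
Moreover, the algorithm of~\cite{SBDH} uses orthogonal transformations, whereas ours forms high powers of the matrix and is not numerically stable.
The improved bandwidth exponent does not depend on unlimited precision, however.
Theorem~\ref{thm:fp} attains it with short words, at the price of randomization and of factors polynomial in $\log(n/\eps)$.

\section{Theoretical Cost Model}
\label{sec:model}

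We use the cost model of~\cite{SBDH}.
Each of the $p$ processors has $M$ words of memory and $H$ words of cache.
Besides $F$, $W$, and $S$, we count the words $Q$ moved between memory and cache.
Each of $F$, $W$, and $Q$ is a sum over supersteps of a maximum over processors.
The BSP time is
\[\gamma\cdot F+\beta\cdot W+\nu\cdot Q+\alpha\cdot S,\qquad \gamma,\nu\le\beta.\]
Except in Section~\ref{sec:fp}, a word is a real number, and the operations $+,-,\times,/,\sqrt{\ }$ and comparison are exact.
Matrix norms are spectral norms.

We assume $n\ge p$ throughout.
A layout is \emph{balanced} if it is fixed in advance and gives each processor $O(n^2/p)$ entries.
Passing between two balanced layouts takes time $O(\beta\cdot n^2/p+\alpha)$.

Let $\omega$ be the exponent of matrix multiplication over $\mathbb Q$.
We fix parameters
\begin{equation}
\theta\in(\omega,3],\quad \delta\in\Big[2-\frac\theta2,\frac2\theta\Big],\quad \mu=\frac{2(1-\delta)}{\theta-2}.
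\label{eq:par}
\end{equation}
Then $\mu\in[2/\theta,1]$ and $\mu-\delta=\mu\theta/2-1$.
Constants may depend on $\theta$.
We write
\[\hg=\gamma+\nu\cdot H^{1-\theta/2}\]
for the cost of an operation in a fast matrix product, including its share of cache traffic.
The analysis in~\cite{SBDH} also assumes $\nu\le\gamma\sqrt H$.
Under that assumption, $\theta=3$ gives $\hg\le2\gamma$, and~\eqref{eq:par} gives the range of $\delta$ and the memory exponent in~\eqref{eq:old}.

\section{Building Blocks}
\label{sec:blocks}

This section restates known algorithms in the form that we need.

\subsection{Matrix Multiplication}

Since $\theta>\omega$, there is a bilinear scheme with rational coefficients that multiplies $n_0\times n_0$ block matrices with $r$ block products, where $n_0^2<r<n_0^\theta$.
We fix one and put $\sigma=\log_{n_0}r\in(2,\theta)$.
Strassen's scheme~\cite{Str69} suffices when $\theta>\log_27$.

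\begin{lemma}
\label{lem:seq}
One processor can multiply $b\times b$ matrices, or invert a symmetric positive definite $b\times b$ matrix, with $O(b^2)$ memory in time $O(\hg\cdot b^\theta+\nu\cdot b^2)$.
\end{lemma}
\begin{proof}
For the recursive product, the operation count and the cache traffic both satisfy $C(b)\le n_0^\theta C(b/n_0)+O(b^2)$.
The traffic is $O(b^2)$ once a subproblem fits in cache, so in total it is $O(b^\theta H^{1-\theta/2}+b^2)$.
An inversion reduces to $O(1)$ products and two positive definite inversions of half the size, namely of the leading block and its Schur complement~\cite{Str69}.
These costs sum geometrically.
\end{proof}

The next lemma uses the schedule of McColl and Tiskin~\cite{MT}; see also~\cite{CAPS}.
We keep track of the slack between $\sigma$ and $\theta$, which will pay for a logarithmic number of products.

\begin{lemma}
\label{lem:par}
Let $\kappa=(\theta-\sigma)/5$.
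Two $n\times n$ matrices in balanced layouts can be multiplied with $M=O(n^2/p^\mu)$ in BSP time
{\small
\[O\bigg(p^{-\kappa}\Big[\hg\cdot\frac{n^\theta}{p}+\beta\cdot\frac{n^2}{p^\delta}+\alpha\cdot p^{\mu-\delta}\Big]+\alpha\bigg).\]}
\end{lemma}
\begin{proof}
Let $\mu'=\max(\mu,2/\sigma)\le1$, and let $g=n_0^k$ be the least power of $n_0$ with $g^2\ge p^{\mu'}$.
Then $r^k=g^\sigma\ge p$.
After padding with zeros, cut the matrices into $g\times g$ blocks of dimension $m=\lceil n/g\rceil$.
Since $n\ge p$, we have $m^2=\Omega(p)$.
Assign to each processor $O(m^2/p)$ positions within a block, the same positions in every block.
Linear combinations of blocks then require no communication.

Let $j=\lceil\log_rp\rceil\le k$.
Traverse the top $k-j$ levels of the recursion depth-first.
At each of the $N=r^{k-j}=O(p^{\mu'\sigma/2-1})$ nodes reached, expand the last $j$ levels breadth-first.
This yields $r^j\le rp$ pairs of blocks.
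Send at most $r$ pairs to each processor, multiply them by Lemma~\ref{lem:seq}, and return the products to the original layout.
Each such node takes $O(1)$ supersteps and $O(m^2)$ words per processor.

As $r>n_0^2$, the whole recursion forms $O(r^k)$ combinations of $O(1)$ blocks.
These cost $O(Nm^2)$ operations and memory accesses per processor.
The memory used is $O(n^2/p)$ for the depth-first path and $O(m^2)=O(n^2/p^{\mu})$ for the expansion.
The time is $O(N(\hg\, m^\theta+\beta\, m^2+\alpha))$, where
\[Nm^\theta=O\big(n^\theta p^{-1-\mu'(\theta-\sigma)/2}\big).\]
If $\mu'=\mu$, then $N=O(p^{\mu-\delta-\mu(\theta-\sigma)/2})$ and $m^2=O(n^2/p^\mu)$.
Otherwise, $N=O(1)$ and $m^2=O(n^2/p^{2/\sigma})$.
The claim follows because $\mu(\theta-\sigma)/2\ge\kappa$ and $2/\sigma-\delta\ge2/\sigma-2/\theta\ge\kappa$.
\end{proof}

\subsection{Matrix Polynomials}

\begin{lemma}
\label{lem:poly}
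For polynomials of degree $O(q)$ with $b\times b$ coefficients, each of the following takes $O(q)$ products of $b\times b$ matrices, $O(b^2q\log2q)$ other operations, and $O(b^2q)$ memory:
multiplication; inversion modulo $z^{O(q)}$ of a polynomial with constant term $I$; and left division with remainder by a monic polynomial.
\end{lemma}
These are the standard algorithms~\cite[Chapters 8 and 9]{GG}.
Multiplication uses entrywise fast Fourier transforms, whose roots of unity are obtained by square roots.
Inversion of $f$ uses the Newton step $y\gets2y-yfy$, which doubles the order of accuracy without requiring commutativity.
Division reduces to inversion by reversing coefficients.

\section{Symmetric Eigensolvers}
\label{sec:se}

Successive band reduction~\cite{BDK,SBDH} encodes the spectrum in a matrix of band-width $b$, which occupies $O(nb)$ words, and then decreases $b$.
Its panels are processed one after another, which is the source of its synchronization cost.
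We use a different encoding of the same size, by block moments.
Such moments are central to the block Wiedemann method~\cite{Cop} and its application to characteristic polynomials~\cite{KV}.

Until Theorem~\ref{thm:main}, $n$ and $p$ are powers of two.
For a power of two $b\le n$, put $q=n/b$ and let $V_b=[I_b\ \cdots\ I_b]^T$ be the $n\times b$ stack of $q$ identity matrices.
For $b>1$,
\begin{equation}
V_{b/2}=V_bJ,\qquad J=[I_{b/2}\ \ I_{b/2}]^T.
\label{eq:nest}
\end{equation}
Given a symmetric $n\times n$ matrix $B$, define
\begin{align*}
K_b&=[V_b,\ BV_b,\ \ldots,\ B^{q-1}V_b],\\
\Gamma_b(z)&=V_b^T(I-zB)^{-1}V_b=\textstyle\sum_{k\ge0}z^k\,V_b^TB^kV_b.
\end{align*}
The \emph{$b$-moments} of $B$ are the first $2q$ coefficients of $\Gamma_b$.
They occupy $2nb$ words.
We call $B$ \emph{regular} if every $K_b$ is nonsingular.

We first compute the $(n/p)$-moments in parallel.
We then show how one processor can halve $b$ until it reaches a tridiagonal matrix, provided that $B$ is regular.
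Finally, we give an explicit regular matrix close to any input.

\subsection{Full-to-Moment Reduction}

Algorithm~\ref{alg:full} builds the Krylov sequence by doubling, as in Keller-Gehrig's method~\cite{KG}.

\begin{algorithm}[t]
\caption{Full-to-Moments$(B)$}
\label{alg:full}
{\small
\begin{algorithmic}[1]
\Require $B$ is $n\times n$ and in a balanced layout; $b=n/p$.
\State $K\gets V_b$, \ $P\gets B$
\For{$i=0,\ldots,\log_2p$}
\State $K\gets[K,\ PK]$, \ $P\gets P^2$
\EndFor
\State Give each processor $2n/p$ columns of $K$
\State Compute $V_b^TK$ and send it to all processors
\Ensure Every processor holds the $b$-moments of $B$.
\end{algorithmic}}
\end{algorithm}

\begin{lemma}
\label{lem:full}
Algorithm~\ref{alg:full} delivers the $(n/p)$-moments of $B$ to every processor, with $M=O(n^2/p^\mu)$, in BSP time
{\small
\[O\bigg(\hg\cdot\frac{n^\theta}{p}+\beta\cdot\frac{n^2}{p^\delta}+\alpha\cdot\big(p^{\mu-\delta}+\log p\big)\bigg).\]}
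\end{lemma}
\begin{proof}
At the start of iteration $i$, we have $P=B^{2^i}$, and $K$ consists of the blocks $B^kV_b$ with $k<2^i$.
So every product has dimensions at most $n$, and the final $K$ has $2p$ blocks.
Lemma~\ref{lem:par} bounds the cost of the loop, since $p^{-\kappa}\log2p=O(1)$.
Multiplying a column by $V_b^T$ takes at most $n$ additions.
Each processor then sends its $2n^2/p^2$ results to all others, so it sends and receives at most $2n^2/p$ words in one superstep.
\end{proof}

\subsection{Moment-to-Moment Reduction}

The $b$-moments of a regular matrix determine its block Lanczos recurrence, and hence all further moments.
We recover the recurrence by a block form of Chebyshev's algorithm~\cite{GM}, accelerated by the divide-and-conquer technique of fast Pad\'e approximation~\cite{BGY}.
Halving the block size while doubling the degree also appears in algorithms for polynomial matrices~\cite{GJV}.

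Let $B$ be regular, fix $b$, and write $V=V_b$.
Let $\cK_j$ be the span of the columns of $V,\ldots,B^{j-1}V$, with $\cK_j=\{0\}$ for $j\le0$.
For $0\le j\le q$, let $X_j$ be the orthogonal projection of $B^jV$ onto $\cK_j^\perp$, and put
\[s_j(z)=\textstyle\sum_{k\ge0}z^ks_{j,k},\qquad s_{j,k}=V^TB^{j+k}X_j.\]
Set $X_{-1}=0$ and $s_{-1}=I$.
Then $s_0=\Gamma_b$.
By regularity, $X_q=0$, and $s_{j,0}=X_j^TX_j$ is positive definite for $0\le j<q$.

\begin{lemma}
\label{lem:rec}
For regular $B$ and $0\le j<q$, define
\begin{equation}
c_j=s_{j-1,0}^{-1}s_{j,0},\qquad a_j=s_{j,0}^{-1}(s_{j,1}-s_{j-1,1}c_j),
\label{eq:ac}
\end{equation}
and $\Phi_j=\begin{bmatrix}0&-c_j\\ z^2I&I-za_j\end{bmatrix}$. Then
\begin{align}
X_{j+1}&=BX_j-X_ja_j-X_{j-1}c_j,\label{eq:lan}\\
z^2[s_j,\ s_{j+1}]&=[s_{j-1},\ s_j]\,\Phi_j.\label{eq:step}
\end{align}
Moreover, the $b\times b$ blocks of $\Psi=\Phi_0\cdots\Phi_{q-1}$ satisfy $\Psi_{22}(0)=I$ and $\Gamma_b=-\Psi_{12}\Psi_{22}^{-1}$.
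\end{lemma}
\begin{proof}
The columns of $BX_j-X_{j+1}$ lie in $\cK_{j+1}$.
They are orthogonal to $\cK_{j-1}$, because $B$ is symmetric and $B\cK_{j-1}\subseteq\cK_j$.
Hence they lie in the span of the columns of $X_{j-1}$ and $X_j$, and~\eqref{eq:lan} holds for some matrices $a_j$ and $c_j$.
As $X_{-1}=0$, we may take $c_0=V^TV$.

Since $X_j\perp\cK_j$, we have $V^T(I-zB)^{-1}X_j=z^js_j$ for $j\ge0$.
Multiply~\eqref{eq:lan} on the left by $zV^T(I-zB)^{-1}$ and use $(I-zB)^{-1}zB=(I-zB)^{-1}-I$.
The term $V^TX_j$ vanishes for $j\ge1$ and equals $s_{-1}c_0$ for $j=0$.
In both cases, division by $z^j$ gives
\[z^2s_{j+1}=s_j(I-za_j)-s_{j-1}c_j,\]
which is~\eqref{eq:step}.
Comparing the coefficients of $1$ and $z$ shows that $a_j$ and $c_j$ are the matrices in~\eqref{eq:ac}.

The second block row of each $\Phi_j(0)$ is $[0,\ I]$, so $\Psi_{22}(0)=I$.
Iterating~\eqref{eq:step} gives $[I,\ \Gamma_b]\Psi=z^{2q}[s_{q-1},\ s_q]$.
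Since $s_q=0$, we obtain $\Psi_{12}+\Gamma_b\Psi_{22}=0$.
\end{proof}

When $b=1$, the vectors $X_j/\|X_j\|$ are the columns of an orthogonal matrix $Y$, and $\|X_j\|^2=c_0\cdots c_j$.
Equation~\eqref{eq:lan} then says that
\begin{equation}
B=YTY^T,
\label{eq:tri}
\end{equation}
where $T$ is symmetric tridiagonal, with diagonal $a_0,\ldots,a_{n-1}$ and off-diagonal $\sqrt{c_1},\ldots,\sqrt{c_{n-1}}$.

\begin{algorithm}[t]
\caption{Reduce-Moments$(\Gamma_b\bmod z^{2q})$}
\label{alg:half}
{\small
\begin{algorithmic}[1]
\Require The $b$-moments of a regular matrix $B$; $q=n/b$.
\Function{Steps}{$y,m$} \Comment{$y=[s_{j-1},\ s_j]\bmod z^{2m}$}
\If{$m=1$}
\State Compute and store $a_j,c_j$ by~\eqref{eq:ac}; \Return $\Phi_j$
\EndIf
\State $\Psi'\gets\textsc{Steps}(y\bmod z^m,\ m/2)$
\State $y'\gets(y\Psi'\bmod z^{2m})/z^m$
\State \Return $\Psi'\cdot\textsc{Steps}(y',\ m/2)$
\EndFunction
\State $\Psi\gets\textsc{Steps}([I,\ \Gamma_b]\bmod z^{2q},\ q)$
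\If{$b=1$} \Return the matrix $T$ of~\eqref{eq:tri} \EndIf
\State \Return $-J^T\Psi_{12}\Psi_{22}^{-1}J\bmod z^{4q}$
\end{algorithmic}}
\end{algorithm}

\begin{lemma}
\label{lem:half}
Given the $b$-moments of a regular matrix, Algorithm~\ref{alg:half} returns its $(b/2)$-moments if $b>1$, and $T$ if $b=1$.
It runs on one processor with $O(nb)$ memory in time
{\small
\[O\bigg(\hg\cdot\frac{n^\theta\log2q}{q^{\theta-1}}+(\gamma+\nu)\cdot\frac{n^2\log^22q}{q}\bigg).\]}
\end{lemma}
\begin{proof}
We show by induction that \textsc{Steps} returns $\Phi_j\cdots\Phi_{j+m-1}$.
For $m=1$, formula~\eqref{eq:ac} needs only two coefficients of each series.
For $m>1$, applying~\eqref{eq:step} $m/2$ times gives
\[[s_{j-1},\ s_j]\Psi'=z^m[s_{j+m/2-1},\ s_{j+m/2}].\]
Thus $y'$ is the correct input to the second call.
The output is then correct by Lemma~\ref{lem:rec}, because $\Gamma_{b/2}=J^T\Gamma_bJ$ by~\eqref{eq:nest}.

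A call with parameter $m$ stores and multiplies $O(1)$ polynomials of degree at most $2m$ with $b\times b$ coefficients.
Each leaf inverts two positive definite matrices.
By Lemma~\ref{lem:poly}, the recursion and the last line together perform $O(q\log2q)$ block products and inversions, and $O(b^2q\log^22q)$ other operations.
The active calls use geometrically decreasing amounts of memory, $O(b^2q)$ in total.
Lemma~\ref{lem:seq} with $b=n/q$ gives the stated time.
\end{proof}

\subsection{Complete Symmetric Eigensolver}

The input need not be regular; for instance, no matrix with a repeated eigenvalue is.
We obtain regularity by rounding the input and adding a small irrational diagonal matrix.
The use of algebraic numbers in place of random ones follows Chen and Kao~\cite{CK}.

\begin{lemma}
\label{lem:reg}
Let $D=\diag(1,2,\ldots,n)/n$ and $t=2^{-1/n^2}$.
For every symmetric integer matrix $Z$ and every $u>0$, the matrix $u(Z+tD)$ is regular.
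\end{lemma}
\begin{proof}
Scaling does not affect regularity, so let $u=1$.
Fix $b$, and let $f(x)$ be the determinant of the matrix $K_b$ built from $Z+xD$.
Then $f$ has rational coefficients and degree at most $d=bq(q-1)/2<n^2$.
Its coefficient of $x^d$ is $\det[V_b,\ DV_b,\ldots,D^{q-1}V_b]$.
Grouping rows and columns by their index modulo $b$ turns this matrix into a direct sum of $b$ Vandermonde matrices with distinct nodes.
Hence $f\ne0$.
By Eisenstein's criterion, $x^{n^2}-2$ is irreducible, so $t$ has degree $n^2$ over $\mathbb Q$.
Therefore $f(t)\ne0$.
\end{proof}

\begin{algorithm}[t]
\caption{Moment-Eigensolver$(A,\eps)$}
\label{alg:main}
{\small
\begin{algorithmic}[1]
\Require $A$ is symmetric, $\|A\|\le1$, and $0<\eps<1/2$.
\State Let $u=\eps/(4n)$, \ $Z_{ij}=\lfloor A_{ij}/u\rfloor$, \ $B=u(Z+tD)$
\State Execute Full-to-Moments$(B)$
\For{$b=n/p,\ n/(2p),\ \ldots,\ 1$}
\State Execute Reduce-Moments on every processor
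\EndFor
\State On each processor, compute a distinct set of $n/p$ eigenvalues of $T$ to within $\eps/2$ by bisection
\end{algorithmic}}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\theta,\delta,\mu$ satisfy~\eqref{eq:par}, let $n\ge p$, and let $0<\eps<1/2$.
Let $A$ be any real symmetric $n\times n$ matrix, scaled so that $\|A\|\le1$, in a balanced layout.
In exact arithmetic with square roots, Algorithm~\ref{alg:main} deterministically computes all eigenvalues of $A$ to within $\eps$.
It uses $M=O(n^2/p^\mu)$ memory and BSP time
{\small
\[O\bigg(\hg\cdot\frac{n^\theta}{p}+\beta\cdot\frac{n^2}{p^\delta}+\alpha\cdot\big(p^{\mu-\delta}+\log p\big)\bigg),\]}%
plus local time $O((\gamma+\nu)\cdot n^2\log(1/\eps)/p)$ for rounding and bisection.
In particular, $\delta=2/\theta$ gives $W=O(n^2/p^{2/\theta})$ and $S=O(\log2p)$.
\end{theorem}
\begin{proof}
We may assume that $p$ is a power of two, by leaving fewer than half of the processors idle.
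We may assume the same of $n$, by replacing $A$ with $A\oplus I$ and discarding the added eigenvalues, which are the largest.

We have $\|A-B\|\le nu+u\le\eps/2$, and $B$ is regular by Lemma~\ref{lem:reg}.
By Lemmas~\ref{lem:full} and~\ref{lem:half}, every processor obtains the tridiagonal matrix $T$ of~\eqref{eq:tri}.
By Weyl's inequality, the $i$th eigenvalues of $T$ and $A$ differ by at most $\eps/2$.
This proves correctness.

The number $t$ is obtained from $1/2$ by $2\log_2n$ square roots.
Each $Z_{ij}$ is found by binary search, with $O(\log(n/\eps))$ operations on $O(1)$ words.
The contribution $n^2\log n/p$ is $O(n^\theta/p)$.
Each eigenvalue of $T$ needs $O(\log(1/\eps))$ Sturm counts of $O(n)$ operations each.
These steps account for the local term.

Lemma~\ref{lem:full} bounds the cost of Full-to-Moments.
The calls to Reduce-Moments use $O(n^2/p)$ memory and no interprocessor communication.
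Summing Lemma~\ref{lem:half} over $q=p,2p,\ldots,n$ bounds their time by
{\small
\[O\bigg(\hg\cdot\frac{n^\theta\log2p}{p^{\theta-1}}+(\gamma+\nu)\cdot\frac{n^2\log^22p}{p}\bigg).\]}%
Since $\theta>2$, the first term is $O(\hg\cdot n^\theta/p)$.
The quantity $n^2\log^2(2p)/p$ is $O(n^\theta/p)$ because $n\ge p$, and it is $O(n^2/p^\delta)$ because $\delta\le2/\theta<1$.
As $\nu\le\beta$, the second term is also within the stated bound.
\end{proof}

At fixed accuracy, the local term is absorbed by the bandwidth term.
The case $\theta=3$, for which Strassen's scheme suffices, then already improves~\eqref{eq:old} for every $\delta$.
It lowers $S$ from $O(p^\delta\log^2p)$ to $O(p^{2-3\delta}+\log p)$ and removes the term $\nu\cdot n^2\log p/p^\delta$ from the time bound of~\cite{SBDH}.
Smaller values of $\theta$ also lower $F$ and $W$.

Eigenvectors of $T$ are transformed back by one multiplication with $Y$.
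Although the reduction has many stages, forming $Y$ requires just one more parallel product.

\begin{corollary}
\label{cor:back}
In the setting of Theorem~\ref{thm:main}, with $n$ and $p$ powers of two, an orthogonal matrix $Y$ with $\|A-YTY^T\|\le\eps$ can be formed at an additional cost of $F=O(n^\theta/p)$, $W=O(n^2/p^\delta)$, and $S=O(p^{\mu-\delta})$, with $M=O(n^2/p^\mu)$.
\end{corollary}
\begin{proof}
For a polynomial $f=\sum_kx^kf_k$ whose coefficients have $b$ rows, write $f[V_b]=\sum_kB^kV_bf_k$.
Define $\pi_{-1}=0$, $\pi_0=I$, and
\[\pi_{j+1}=\pi_j(xI-a_j)-\pi_{j-1}c_j.\]
By~\eqref{eq:lan}, $\pi_j[V_b]=X_j$.
By induction, the second block row of $\Phi_0\cdots\Phi_{j-1}$ is $[z^{j+1}\pi_{j-1}(1/z),\ z^j\pi_j(1/z)]$.
So $G_b=\pi_q$ is the reversal of $\Psi_{22}$.
It is monic of degree $q$, and $G_b[V_b]=X_q=0$.
It follows that
\[(G_bh)[V_b]=\textstyle\sum_kB^kG_b[V_b]h_k=0\]
for every polynomial $h$.
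Each processor saves all the $G_b$, which takes $O(n^2/p)$ words.

Assign $b_0=n/p$ consecutive columns of the matrix $Y$ in~\eqref{eq:tri} to each processor.
These columns equal $f^{(1)}[V_1]$, where $f^{(1)}$ is a row of the scalar polynomials $\pi_j/\sqrt{c_0\cdots c_j}$ from the stage $b=1$.
A balanced product of the $\Phi_j$ gives the first pair $\pi_{j-1},\pi_j$ in $O(n\log^22n)$ operations.
The recurrence gives each further polynomial in $O(n)$ operations.

For $b=2,4,\ldots,b_0$, let $f^{(b)}$ be the remainder of $Jf^{(b/2)}$ on left division by $G_b$.
Then $f^{(b)}[V_b]=f^{(b/2)}[V_{b/2}]$ by~\eqref{eq:nest}, and $f^{(b)}$ occupies $nb_0$ words.
Applying Lemma~\ref{lem:poly} to $b$ columns at a time, this step takes $O(nb_0(b^{\theta-2}+\log2n))$ operations.
The total over all $b$ is $O(n^\theta/p)$.

Finally, $f^{(b_0)}$ has degree less than $p$.
Stacking its coefficients on every processor gives an $n\times n$ matrix $C$ with $Y=K_{b_0}C$.
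Algorithm~\ref{alg:full} has already computed $K_{b_0}$, so Lemma~\ref{lem:par} completes the proof.
\end{proof}

\subsection{Finite Precision}
\label{sec:fp}

We now show that the exponent $2/\theta$ is also attainable with short words.
We filter by random unitary functions of the matrix, as Ben-Or and Eldar do~\cite{BE13,BE15}.
The filters are chosen as in a sequence of weak quantum measurements, which drives a state towards an eigenvector~\cite{BB}.
As in~\cite{SML}, we separate the eigenvalues using Minami's estimate~\cite[Corollary~2.4]{CGK}.
It states that if a fixed symmetric $n\times n$ matrix is perturbed by independent diagonal entries with densities at most $C$, then a given interval of length $\ell$ contains two or more eigenvalues with probability at most $(Cn\ell)^2/2$.

\begin{theorem}
\label{thm:fp}
Let $A,n,p,\theta,\eps$ be as in Theorem~\ref{thm:main}, and let $L=\log(n/\eps)$.
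There is a randomized algorithm with $O(L)$-bit words, $F=O(L^2n^\theta/p)$, and
\[W=O\Big(\frac{L^2n^2}{p^{2/\theta}}\Big),\quad S=O(L),\quad M=O\Big(\frac{Ln^2}{p^{2/\theta}}\Big),\]
that outputs a matrix $\hat U$ and a diagonal matrix $\hat\Lambda$.
With probability $1-O(1/n)$, some orthogonal $U$ satisfies $\|\hat U-U\|\le\eps$ and $\|A-U\hat\Lambda U^T\|\le\eps$.
\end{theorem}
\begin{proof}
\emph{Algorithm.}
Let $\xi=\eps^2/(100n^3)$ and $\rho=\lceil2\ln2n\rceil$, and let $m=O(L)$ be sufficiently large.
Put $B=A+2I+\diag(d_i)$, with the $d_i$ independent and uniform in $[0,\eps/2]$.
Draw $t_1,\ldots,t_m$ independently and uniformly from $[0,1/\xi]$.
Start with $\rho$ copies of each coordinate vector $e_l$.
For $k=1,\ldots,m$, independently replace each vector $x$ by $\cos(t_kB)x$ with probability $\|\cos(t_kB)x\|^2/\|x\|^2$, and by $\sin(t_kB)x$ otherwise.
Sort the final Rayleigh quotients, split the list at gaps larger than $50\xi$, and keep one vector from each group.
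Output these vectors, normalized, and their quotients minus $2$.

\emph{Analysis without rounding.}
Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $B$, so that $\lambda_i\in[1,4]$.
Apply Minami's estimate to $O(1/\xi)$ overlapping intervals of length $200\xi$.
It shows that all eigenvalue gaps are at least $100\xi$, except with probability $O(n^2\xi/\eps^2)=O(1/n)$.
Fix such a $B$.

For a sequence $o$ of $m$ choices, let $P_i(o)$ be the product of the corresponding factors $\cos^2(t_k\lambda_i)$ or $\sin^2(t_k\lambda_i)$.
Each $P_i$ is a probability distribution on sequences.
Let $x_o$ be the result of applying $o$ to $e_l$, and put
\[w_i(o)=(v_i^Tx_o)^2=v_i(l)^2P_i(o).\]
The branching probabilities telescope, so $o$ occurs with probability $\|x_o\|^2=\sum_iw_i(o)$.
We may therefore regard each vector as first drawing a label $i$ with probability $v_i(l)^2$, and then drawing $o$ from $P_i$.
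A given label is missed by all vectors with probability $\prod_l(1-v_i(l)^2)^\rho\le e^{-\rho}\le n^{-2}$.

Let $\phi$ be the angle between a final vector and the eigenvector of its label.
Given the $t_k$,
\begin{align*}
\mathbb E\sin^2\phi&=\sum_o\sum_{i\ne j}\frac{w_i(o)w_j(o)}{\|x_o\|^2}\le\sum_{i\ne j}\sum_o\sqrt{w_i(o)w_j(o)}\\
&=\sum_{i\ne j}|v_i(l)v_j(l)|\prod_{k=1}^mh_{ij}(t_k),
\end{align*}
where
\begin{align*}
h_{ij}(t)&=|\cos t\lambda_i\cos t\lambda_j|+|\sin t\lambda_i\sin t\lambda_j|\\
&=\max\nolimits_\pm|\cos t(\lambda_i\pm\lambda_j)|.
\end{align*}
Each argument $t_k(\lambda_i\pm\lambda_j)$ is uniform on an interval of length at least $100$.
Its cosine exceeds $\sqrt3/2$ in absolute value with probability at most $1/3+\pi/300<0.35$.
Hence $\mathbb Eh_{ij}(t_k)\le0.7+0.3\sqrt3/2<0.96$, and averaging over the $t_k$ gives $\mathbb E\sin^2\phi\le n\cdot0.96^m$.

Choose $m$ so that $\rho n^2\,0.96^m/\xi^2\le1/n$.
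By Markov's inequality and a union bound, with probability $1-O(1/n)$ every label occurs and every vector has $\sin\phi\le\xi$.
Allow a further error of $\xi$ in each normalized vector and each quotient.
A vector with label $i$ is then within $3\xi$ of $\pm v_i$, and its quotient is within $2\xi$ of $\lambda_i$.
So the groups correspond exactly to the labels.
With $U=[\pm v_i]$, the two errors in the theorem are at most $3\xi\sqrt n$ and $\eps/2+2\xi$.

\emph{Rounding.}
We use fixed-point numbers, compute each matrix product exactly, and round it with an error of norm at most $\eta$.
The bilinear scheme is rational and has recursion depth $O(\log n)$.
Exact products therefore need only twice the word length plus $O(\log n)$ bits.

To compute $e^{\mathrm it_kB}=\cos(t_kB)+\mathrm i\sin(t_kB)$, square $I+\mathrm it_kB/2^R$ a total of $R$ times.
The initial error, including truncation of the data, is at most $16\xi^{-2}4^{-R}+\eta$.
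Since the exact matrices are unitary, one squaring turns an error $e$ into an error $e'$ with $1+e'\le(1+e)^2(1+\eta)$.
The final error is thus at most
\[\exp(16\xi^{-2}2^{-R}+2^{R+1}\eta)-1.\]
Any target error $\zeta=2^{-O(L)}$ is met with $R=O(L)$ and $\eta=2^{-O(L)}\le\zeta$.
The exact filters are contractions, so along any fixed sequence of choices the computed vectors have error $O(m\zeta)$.

Let $\tau=2^{-m}/(\rho n^2)$.
There are $2^m$ sequences, so a vector ends with $\|x_o\|^2<\tau$ with probability at most $1/(\rho n^2)$.
Norms never increase.
Hence, with probability at least $1-1/n$, all exact vectors have squared norm at least $\tau$ throughout.
Along such sequences, the branching probabilities, normalized vectors, and quotients have error $O(m\zeta/\tau)$.
If the exact and rounded processes use the same random numbers, their choices differ with probability $O(1/n+\rho nm^2\zeta/\tau)$.
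Some $\zeta=2^{-O(L)}$ makes this $O(1/n)$ and makes the errors at most $\xi$.

\emph{Cost.}
There are $O(L)$ rounds, each consisting of $O(L)$ independent $n\times n$ products.
We run the products of a round together in $O(1)$ supersteps, by Lemma~\ref{lem:par} with $\delta=2/\theta$.
Norms and choices are local when whole vectors are assigned to processors.
Distributing the $t_k$, collecting the quotients, and announcing the selection move $O(Ln)=O(Ln^2/p)$ words.
Sorting takes $O(L^2n)$ operations.
\end{proof}

\section{Lower Bounds}
\label{sec:lb}

We return to exact arithmetic.
In this section, memory is unrestricted and algorithms may use real constants that depend on $n$ and $p$.
A symmetric input is given by its upper triangle, in a balanced layout.

\subsection{Horizontal Communication}

An \emph{exact reduction} is an algorithm that, for all symmetric $A$ in some nonempty open set, outputs a tridiagonal matrix with the eigenvalues of $A$.
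Successive band reduction is one, and so is Algorithm~\ref{alg:full} followed by repeated calls to Algorithm~\ref{alg:half}.
Reductions from matrix multiplication to eigenproblems are known for arithmetic cost; see the appendix of~\cite{DLSW}.
To obtain one for communication, we observe that the transformations of Baur and Strassen~\cite{BS} and Strassen~\cite{Str73} preserve BSP costs.

\begin{theorem}
\label{thm:lbW}
Let $n\ge\max(p,3)$.
If an exact reduction has costs $F$, $W$, and $S$, then $n\times n$ matrices can be multiplied with costs $O(F+W+n^2/p)$, $O(W+n^2/p)$, and $O(S+1)$, respectively.
Conversely, if $n$ and $p$ are powers of two, a multiplication algorithm with horizontal cost $W$ yields an exact reduction with horizontal cost $O((W+n^2/p)\log2p)$.
\end{theorem}
\begin{proof}
For the converse, use the given multiplication algorithm in Algorithm~\ref{alg:full}.
The regular matrices form an open set, which is nonempty by Lemma~\ref{lem:reg}.

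For the first claim, follow the reduction one operation at a time.
We maintain an open ball of inputs on which the control flow is constant and all computed values are analytic.
Consider the argument of a sign test, division, or square root.
Either it vanishes identically, and we replace it by the constant $0$, or it has a constant nonzero sign on a smaller ball.
After finitely many steps we have a branch-free program, valid on a ball, with no zero divisor or radicand.
We extend it by gathering the output $T$ and computing $f=\tr(T^3)/3=\tr(A^3)/3$, which takes $O(n)$ words and operations.

Next, traverse this program backwards.
For each value $y$, accumulate $\partial f/\partial y$ on the processor that holds $y$.
An operation gives rise to $O(1)$ operations on the same processor.
A transmitted word gives rise to one word in the opposite direction and one addition.
So each superstep is mirrored by one with the same message volumes.
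The resulting program computes $\partial f/\partial A_{ij}=2(A^2)_{ij}$ for all $i<j$.

Finally, fix $A_0$ in the ball, and run this program on $A_0+sE$ with power series modulo $s^3$ in place of numbers.
All divisors and radicands have nonzero constant terms.
So this is valid for every symmetric $E$, and it increases the costs by a constant factor.
The coefficient of $s^2$ in $(A_0+sE)^2$ is $E^2$.
For
\[E=\begin{bmatrix}0&X&0\\X^T&0&X'\\0&X'^T&0\end{bmatrix},\]
padded with zeros if necessary, the $(1,3)$ block of $E^2$ is $XX'$.
This multiplies arbitrary matrices of dimension $\lfloor n/3\rfloor$, and $O(1)$ such products give one of dimension $n$.
\end{proof}

\subsection{Synchronization}

An algorithm has \emph{message degree} $\Delta$ if its communication pattern is fixed and every word sent is a polynomial of degree at most $\Delta$ in the sender's inputs and previously received words.
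Local computations that do not feed a message are unrestricted.
Algorithm~\ref{alg:full} has message degree $2$.
Algorithms that communicate the results of local factorizations, such as that of~\cite{SBDH}, lie outside this class.

The proof below counts the parameters of the curve $\det(xI-A-sE)=0$.
That a generic plane curve has this form goes back to Dixon~\cite{Dix}.
We prove the version that we need.

\begin{theorem}
\label{thm:lbS}
Consider an algorithm of message degree $\Delta\ge2$.
Suppose that, on a nonempty open set of symmetric inputs, the words initially held or received by a fixed processor determine the $\ell$th eigenvalue exactly, for a fixed $\ell$.
Then
\[\Delta^S\,(W+n^2/p)=\Omega(n^2).\]
In particular, if $\Delta=O(1)$ and $W=O(n^2/p^{c})$ for a constant $c>0$, then $S=\Omega(\log p)$.
\end{theorem}
\begin{proof}
The words of this processor form a polynomial map $\varphi$ of the input, with $m=O(W+n^2/p)$ components and degree at most $d=\Delta^S$.
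We show that $md\ge n(n+1)/2$.

For symmetric $A$ and $E$, let $\chi_E(x,s)=\det(xI-A-sE)$.
Let $\Theta(E)\in\mathbb R^{n(n+1)/2}$ list the coefficients of $s^{j+1}$ in $\tr(A+sE)^{k+1}/(k+1)$, for $0\le j\le k<n$.
Note that $\chi_E$ determines $\Theta(E)$.
We claim that, for $(A,E)$ outside a proper algebraic subset, $\chi_E$ is irreducible over $\mathbb C$ and the Jacobian of $\Theta$ at $E$ is nonsingular.
Both conditions are Zariski open, the first because the reducible ternary forms of degree $n$ form a closed set.
So one example of each suffices.
In both examples, $A=\diag(x_1,\ldots,x_n)$ with distinct $x_i$.

If $E$ is the all-ones matrix, then $\chi_E=f(x)-sf'(x)$ with $f=\prod_i(x-x_i)$.
This polynomial is linear in $s$ with coprime coefficients, so it is irreducible.

Now let $E$ have ones on the first sub- and superdiagonal and zeros elsewhere.
The gradients of the components of $\Theta$ are the coefficients $C_{jk}$ of $s^j$ in $(A+sE)^k$.
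The matrix $C_{jk}$ has band-width at most $j$.
Its $(i,i+j)$ entry is the sum of all monomials of degree $k-j$ in $x_i,\ldots,x_{i+j}$, which is the divided difference of $x^k$ at these nodes.
Suppose that $\sum y_{jk}C_{jk}=0$, and let $j$ be largest such that some $y_{jk}\ne0$.
Then $h=\sum_{k=j}^{n-1}y_{jk}x^k$ has degree between $j$ and $n-1$.
Its divided differences of order $j$ at consecutive nodes all vanish, and hence so do those of higher order.
Newton's interpolation formula gives $\deg h<j$, a contradiction.
This proves the claim.

We can therefore fix $A$ in the given open set, and an open set of matrices $E$ on which $\chi_E$ is irreducible and $\Theta$ is injective.
Let $\psi(E)\in\mathbb R^{md}$ list the coefficients of $s,\ldots,s^d$ in $\varphi(A+sE)$.
If $\psi(E)=\psi(E')$, then $A+sE$ and $A+sE'$ have the same $\ell$th eigenvalue for all small $s$.
The irreducible polynomials $\chi_E$ and $\chi_{E'}$ then have infinitely many common zeros.
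Both are monic in $x$, so they are equal by B\'ezout's theorem, and hence $E=E'$.
Thus $\psi$ is continuous and injective on an open subset of $\mathbb R^{n(n+1)/2}$.
Invariance of domain gives $md\ge n(n+1)/2$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

\begin{table}[t]
\centering
{\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & $F$ & $W$ & $S$ & $M$\\
\hline
\cite{SBDH} & $n^3/p$ & $n^2/p^\delta$ & $p^\delta\log^2p$ & $n^2/p^{2-2\delta}$\\
\hline
$\theta=3$ & $n^3/p$ & $n^2/p^\delta$ & $p^{2-3\delta}+\log p$ & $n^2/p^{2-2\delta}$\\
$\theta=2.81$ & $n^{2.81}/p$ & $n^2/p^{0.711}$ & $\log p$ & $n^2/p^{0.711}$\\
$\theta=2.26$ & $n^{2.26}/p$ & $n^2/p^{0.87}$ & $p^{0.13}$ & $n^2/p$\\
$\theta=2.26$ & $n^{2.26}/p$ & $n^2/p^{0.884}$ & $\log p$ & $n^2/p^{0.884}$\\
\hline
\end{tabular}}
\vspace{.1cm}
\caption{Upper bounds for eigenvalues in exact arithmetic, at fixed accuracy, with $n\ge p$ and $\delta\in[1/2,2/3]$. The last four rows are cases of Theorem~\ref{thm:main}. Only the last two rely on $\omega\le9/4$.}
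\label{tab:cmp}
\end{table}

Table~\ref{tab:cmp} sets Theorem~\ref{thm:main} beside the bounds of~\cite{SBDH}.
In exact arithmetic, lower bandwidth need not be paid for with synchronization: additional memory reduces both costs.
By Theorem~\ref{thm:lbW}, improving the bandwidth exponent of exact reductions further, with unrestricted memory, is equivalent to improving it for matrix multiplication.

Two questions remain.
We do not know whether a numerically stable algorithm can attain this bandwidth with $O(\log p)$ supersteps for all $n$ and $\eps$.
Theorem~\ref{thm:fp} does so when $n/\eps\le p^{O(1)}$, since the factors of $L$ can then be absorbed by decreasing $\theta$ slightly.
We also do not know whether the bound $S=\Omega(\log p)$ holds without the restriction on message degree.

\end{document}
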